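# Rare Preference Shocks and Adjustment in Behavioral Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Spiegler's model of behavioral causal inference, decision makers with identical preferences make no equilibrium errors when their data types are vertically ordered. I show that this protection is fragile when types can adjust for variables that they do not observe. Under a monotonicity convention on trembles that the original analysis also uses, I derive the exact worst-case welfare loss for $n$ ordered types and every preference-shock probability $\gamma\in(0,1)$. The worst case is over type spaces, population shares, action costs and data-generating processes. However small $\gamma$ is, it is at least $1/3$ with two types, and it tends to the non-equilibrium benchmark of $1$ as $n$ grows. I also characterize the type spaces whose worst-case loss vanishes with $\gamma$. Finally, when the outcome depends only on the preference type and is weakly increasing in it, the worst case over all ordered type spaces is asymptotic to $\gamma\ln(1/\gamma)$ as $\gamma\to0$. Hence Spiegler's bound of $\gamma(1-\gamma)$ does not extend to types that adjust.

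## 1 Introduction

A person who learns about the consequences of an action from other people's records can control for a variable in two ways. If he knows his own value of the variable, he can *condition* on it. If he only has statistics about it, he can *adjust* for it, by estimating the effect separately for each value and averaging. The second procedure carries evidence from one group over to people who may belong to another. This paper shows that the difference has large equilibrium consequences.

I use the model of Spiegler (2023).[^1] A decision maker (DM) chooses a binary action $a$, which has no effect on the outcome $y$. He pays a cost $c$ if $a$ differs from his preference type $t$, where $\Pr(t=1)=\gamma$. His data type specifies the variables he conditions on and those he adjusts for. A type is *simple* if it only conditions. Types are *ordered* if, roughly, each has data about everything that lower types condition on.

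Spiegler establishes two welfare guarantees. When $\gamma=0$, ordered types incur no equilibrium loss, whatever their population shares and the data-generating process. When $\gamma>0$, ordered simple types lose at most $\gamma(1-\gamma)$, provided that $y$ depends only on $t$. He asks whether his results for heterogeneous preferences extend to non-simple types. The following example shows that a small $\gamma$ need not even imply a small loss.

*Example 1.1*

There are two binary variables, $x_1$ and $x_2$. Type 1 conditions on $x_1$ and adjusts for $x_2$. Type 2 conditions on $x_2$ and has no other data. These types are ordered. Fix $\gamma,c\in(0,1)$ and $\mu\in(c,1)$, and let $\eta>0$ be small. Type 1's population share is $\eta^2$, and the exogenous distribution is as follows.

| Probability | $t$ | $x_1$ | $x_2$ | $y$ |
|---|---|---|---|---|
| $(1-\gamma)\mu$ | 0 | 1 | 0 | 0 |
| $\gamma\eta$ | 1 | 1 | 0 | 1 |
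| $\gamma(1-\eta)$ | 1 | 0 | 0 | 0 |
| $(1-\gamma)(1-\mu-\eta)$ | 0 | 1 | 1 | 1 |
| $(1-\gamma)\eta$ | 0 | 0 | 1 | 0 |

Suppose that type $j$ plays $a=1$ when $x_j=1$, and $a=t$ otherwise.

Consider type 1. At $x_1=0$ the outcome is constant, so he perceives no effect. At $x_1=1$ he averages two estimates. The estimate for $x_2=1$ is zero, again because $y$ is constant. The estimate for $x_2=0$ is
$$\frac{\gamma\eta}{\gamma\eta+(1-\gamma)\mu\eta^2}-0,$$
which tends to $1$ as $\eta\to0$. His average therefore tends to $\mu>c$.

Now consider type 2. At $x_2=0$ his estimate lies in $[0,\eta]$. At $x_2=1$, the action $a=0$ occurs only in the last row, where $y=0$, so his estimate tends to $1$.

Thus, for small $\eta$, both types play strict best replies. The error probability tends to $(1-\gamma)(1-\mu)$. With $c=\frac12$ and $\mu$ close to $c$, the welfare loss is arbitrarily close to $(1-\gamma)/4$. Yet at $\gamma=0$ the same two types never err. $\square$

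In the example, the shock confounds the data in a group where few people play $a=1$. By adjusting, type 1 applies the resulting estimate to a second group. His behavior there misleads the majority.

The paper has three main results.

* Section 3 derives the exact worst-case loss for $n$ ordered types and every $\gamma\in(0,1)$. For $n=2$ it tends to $1/3$ as $\gamma\to0$. For large $n$ it is $1-(1+o(1))(\ln n)/n$, uniformly in $\gamma$.
* Section 4 gives a necessary and sufficient condition on the type space for the worst-case loss to vanish as $\gamma\to0$.
* Section 5 imposes Spiegler's restriction that $y$ depends only on $t$, with $t=1$ the weakly more favorable value. As $\gamma\to0$, the worst case is asymptotic to $n\gamma$ for $n$ ordered types, and to $\gamma\ln(1/\gamma)$ when their number is unrestricted.

All worst cases range over population shares, as in Spiegler's analysis. The upper bounds use a convention on trembles that is stated in Section 2.

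[^1]: Numbered results refer to the May 2023 arXiv version. A revised version was published as Spiegler (2025).

## 2 A Model

Let $t,a,y\in\{0,1\}$, and let $x=(x_1,\dots,x_K)$ take finitely many values. The distribution $p(t,x,y)$ is exogenous, and $\gamma=p(t=1)$. The DM's utility is $y-c\cdot\mathbf 1[a\ne t]$, where $c\in(0,1)$.

The set of data types is $N=\{1,\dots,n\}$. Each type $j$ is a distinct pair $C_j\subseteq D_j\subseteq\{1,\dots,K\}$, and it is simple if $C_j=D_j$. The DM's data type $\iota$ is drawn from $\lambda\in\Delta(N)$, independently of $(t,x,y)$. Type $j$ plays $a=1$ with probability $\sigma_j^t(x)$, which depends on $x$ only through $x_{C_j}$. Given $(t,x)$, the action is independent of $y$. I also write $p$ for the resulting joint distribution.

Call a positive-probability value of $x_{C_j}$ a *cell* of type $j$, and a positive-probability value of $x_{D_j}$ a *stratum*. The *contrast* in a stratum is
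$$d_j=p(y=1\mid a=1,x_{D_j})-p(y=1\mid a=0,x_{D_j}).$$
Type $j$'s perceived causal effect in a cell is $\Delta_j=\mathbb E[d_j\mid x_{C_j}]$. Hence $a=1$ is a best reply at $t=0$ if and only if $\Delta_j\ge c$, and $a=0$ is a best reply at $t=1$ if and only if $\Delta_j\le-c$.

**Definition 1.** An *$\varepsilon$-equilibrium* is a fully mixed strategy profile that is monotone ($\sigma_j^1\ge\sigma_j^0$ for all $j$) and in which only best replies are played with probability above $\varepsilon$. An *equilibrium* is a limit of $\varepsilon$-equilibria as $\varepsilon\to0$. Its *welfare loss* is $c\Pr(a\neq t)$.

**Definition 2.** Write $iPj$ if $D_i\supseteq C_j$, and let $P^*$ be the asymmetric part of $P$. The type space is *ordered* if $P$ is complete and $P^*$ is transitive.

By Lemma 1 in Spiegler (2023), an ordered type space can be enumerated so that
$$D_j\supseteq C_i\quad\text{for all } i\ge j. \tag{1}$$
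I always use such an enumeration.

Denote
$$k=\frac{1-c}{c},\qquad \underline\gamma=\min\{\gamma,1-\gamma\},\qquad \varphi(g,z)=\frac{g}{g+(1-g)z}$$
for $g\in[0,1]$ and $z\in(0,1]$. The function $\varphi$ is increasing and concave in $g$, and weakly decreasing in $z$. Note that $1+k=1/c$, so $c^{-n}-k\ge1$.

Replacing $(t,a)$ by $(1-t,1-a)$ reverses the sign of every contrast. This *mirror transformation* maps equilibria to equilibria, preserves the loss, and replaces $\gamma$ by $1-\gamma$.

*Comment: Monotone trembles.* Best replies are always monotone in $t$, so the monotonicity requirement only restricts trembles. Spiegler's definition does not list it, but his Example 4.1 uses it, and his bound needs it. To see why, let $y=t$, $K=0$ and $\gamma>c$. Trembles toward $a=1$ that are much more frequent at $t=0$ would sustain $a\equiv0$, with a loss $c\gamma$ that can exceed $\gamma(1-\gamma)$. My lower bounds hold with or without the requirement.

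*Comment: Constructing examples.* The lower bounds in Sections 3 and 5 use one type space, which I call the *ladder*:
$$K=2n,\qquad C_j=\{j\},\qquad D_j=\{j,\dots,n\}\cup\{n+j\}.$$
Here $iPj$ if and only if $i\le j$, so $P$ is a linear order.

To specify $p$, I list finitely many states, each with a probability and values of $t$ and $y$. I then partition the states into cells and strata for each type. The only requirement is that every stratum of $j$ lies within a cell of $i$, for every $i\ge j$. Letting $x_j$ label $j$'s cell and $x_{n+j}$ label his stratum then generates these partitions.

I use the following *standard trembles*, as in Spiegler's Example 4.1. An action that the strategy does not prescribe has probability $\varepsilon$ if it equals $t$, and $\varepsilon^2$ otherwise. These trembles are monotone when the prescription in each cell is $a=0$, $a=1$ or $a=t$.

## 3 Analysis: Unrestricted Outcomes

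In this section $p(y\mid t,x)$ is arbitrary. Define
$$e_n(\gamma,c)=1-\frac{1-k\min\{\underline\gamma,c^n\}}{c^{-n}-k}
=1-\max\left\{c^n,\ \frac{1-k\underline\gamma}{c^{-n}-k}\right\}.$$
I first show that this error probability can be approached. I then show that it yields the exact worst-case loss.

**Proposition 1.** *Let $n\ge1$ and $\gamma,c\in(0,1)$. On the ladder with $n$ types, there exist a full-support $\lambda$, a distribution $p$ with $p(t=1)=\gamma$, and an equilibrium in which $\Pr(a\ne t)$ is arbitrarily close to $e_n(\gamma,c)$.*

**Proof.** By the mirror transformation, assume $\gamma\le\frac12$. Steps 1 and 2 treat the case $\gamma\le c^n$.

**Step 1:** The construction.

Fix $\hat c\in(c,1)$ and let $\hat k=(1-\hat c)/\hat c$. Define
$$r=\frac{1-\hat k\gamma}{\hat c^{-n}-\hat k},\qquad \rho=r-\gamma=\frac{1-\gamma\hat c^{-n}}{\hat c^{-n}-\hat k}>0,$$
$$g_j=\hat k\,r\hat c^{\,1-j}\quad(j<n),\qquad g_n=\hat k\,(r\hat c^{\,1-n}-\rho)>0.$$
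Then $r+\sum_{i<j}g_i=r\hat c^{\,1-j}$ for every $j\le n$, and $r+\sum_{i\le n}g_i=r\hat c^{-n}-\hat k\rho=1$. For small $\eta>0$, take the following states.

| State | Probability | $t$ | $y$ |
|---|---|---|---|
| $A$ | $\gamma-\eta-\eta^2$ | 1 | 1 |
| $S$ | $\eta^2$ | 1 | 1 |
| $S'$ | $\eta$ | 1 | 0 |
| $R$ | $\rho-n\eta$ | 0 | 0 |
| $G_j$, $j=1,\dots,n$ | $g_j$ | 0 | 1 |
| $B_j$, $j=1,\dots,n$ | $\eta$ | 0 | 0 |

Let $M_j=\{A,G_1,\dots,G_{j-1},B_1,\dots,B_j\}$. Each type has one *active* cell.

* For $j<n$, the active cell consists of three strata: $M_j$, $\{R,S\}$ and $\{G_j\}$. Every other state forms a cell by itself.
* Type $n$'s active cell consists of two strata: $M_n$ and $\{G_n\}$. His only other cell is $\{R,S,S'\}$, which is a single stratum.

Every stratum of $j$ lies within a cell of each $i\ge j$, as required. Each type plays $a=1$ in his active cell and $a=t$ elsewhere, with standard trembles. Choose $\lambda$ so that
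$$\Lambda_j:=\lambda_1+\dots+\lambda_j=\eta^{3(n-j)}\quad(j=1,\dots,n),$$
and set $\Lambda_0=0$. In particular, $\lambda_n\to1$ as $\eta\to0$.

**Step 2:** Verifying equilibrium.

All contrasts below are evaluated in the $\varepsilon\to0$ limit, for fixed $\eta$.

Consider $M_j$. Type $n$ plays $a=1$ throughout this stratum, and $p(y=0\mid M_j)\to0$ as $\eta\to0$. Hence $p(y=1\mid a=1,M_j)\to1$. No type plays $a=0$ in $A$, and exactly the types $1,\dots,i-1$ play it in $G_i$ and $B_i$. For $j\ge2$, it follows that
$$p(y=1\mid a=0,M_j)\le\frac{\Lambda_{j-2}}{\eta\Lambda_{j-1}}\le\eta^2.$$
For $j=1$ this probability is zero, because $a=0$ has probability $\varepsilon^2$ in $A$ and $\varepsilon$ in $B_1$. Thus the contrast in every $M_j$ tends to $1$.

In $\{R,S\}$, the action $a=0$ occurs only in $R$, while $p(y=1\mid a=1)\ge\eta^2/(\eta^2+\eta^3)$. This contrast also tends to $1$. The contrast in every singleton stratum is zero.

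By the choice of $g_j$, the share of $G_j$ in type $j$'s active cell tends to $1-\hat c$. Therefore, $\Delta_j\to\hat c>c$ in that cell. In $\{R,S,S'\}$ we have $0\le\Delta_n\le\eta^2/(\eta^2+\eta)$, which is below $c$ for small $\eta$. In all remaining cells $\Delta_j=0$.

Thus, for small $\eta$, all prescribed actions are strict best replies once $\varepsilon$ is small, and the profile is an equilibrium. As $\eta\to0$, its error probability tends to $\sum_jg_j=1-r$. As $\hat c\downarrow c$, this tends to $e_n(\gamma,c)$.

**Step 3:** The case $c^n<\gamma\le\frac12$.

Take the construction for $p(t=1)=c^n$ and its mirror image. Both use the same $\lambda$ and have an error probability close to $1-c^n=e_n(\gamma,c)$. Mix them, keeping their cells separate, so that no perceived effect changes. Since $c^n<\gamma<1-c^n$, the mixing weights can be chosen to give $p(t=1)=\gamma$. $\blacksquare$

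In this construction, each type takes a region in which he measures an effect near $1$, and extends it by a factor of almost $1/c$. The next lemma shows that no equilibrium, pure or mixed, can spread errors faster.

Given a strategy profile, draw a *potential action* $a_j$ for every type $j$ according to $\sigma_j^t(x)$. Conditional on $(t,x)$, these draws are independent of one another and of $(y,\iota)$. Setting $a=a_\iota$ reproduces $p$. Define the events
$$E_0=\{a=t\},\qquad E_j=E_{j-1}\cup\{a_j\ne t\},\qquad O_j=\{\iota=j,\ a=t,\ y=0\},$$
$$V_j^0=(E_{j-1}\setminus O_j)\cap\{y=a\},\qquad V_j^1=(E_{j-1}\setminus O_j)\cap\{y\ne a\}.$$
Note that $\Pr(E_n)=1$.

**Lemma 1.** *Suppose the type space is ordered. In every equilibrium, for every $j$ and every $\tau\in\{0,1\}$,*
$$\Pr(E_j\setminus E_{j-1},\ t=\tau)\le k\Pr(V_j^\tau).$$

**Proof.** The mirror transformation preserves $E_j$ and $O_j$ and exchanges $V_j^0$ with $V_j^1$. It therefore suffices to consider $\tau=0$. Denote $V=V_j^0$ and $J=(E_j\setminus E_{j-1})\cap\{t=0\}$. Both probabilities are continuous in $\sigma$, so it is enough to show that $\Pr(J)\le k\Pr(V)+\varepsilon$ in every $\varepsilon$-equilibrium.

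Steps 1 and 2 condition on a fixed stratum of type $j$. Let $d$ be its contrast, and let $\alpha>0$ be the value of $\sigma_j^0$ in it.

**Step 1:** Expressions for the contrast.

Let $\omega=(t,y,a_1,\dots,a_{j-1})$ and $F=\{a_i=t\text{ for all }i<j\}$. Then $E_{j-1}=\{a=t\}\cup F^c$. By (1), $\sigma_i^0$ and $\sigma_i^1$ are constant on the stratum for every $i\ge j$. Hence
$$q(\omega):=\Pr(a=1\mid\omega)=\sum_{i<j}\lambda_ia_i+\sum_{i\ge j}\lambda_i\sigma_i^t.$$
Let $\bar q=\mathbb E[q]\in(0,1)$. By monotonicity, $q$ takes its lowest possible value on $F\cap\{t=0\}$ and its highest on $F\cap\{t=1\}$. Thus $q\le\bar q$ on the former event and $q\ge\bar q$ on the latter. By Bayes' rule,
$$d=\mathbb E\left[y\left(\frac q{\bar q}-\frac{1-q}{1-\bar q}\right)\right]. \tag{2}$$
Equivalently, $1-d=\mathbb E[w]$, where
$$w=(1-y)\frac q{\bar q}+y\,\frac{1-q}{1-\bar q}.$$

**Step 2:** Let $v(\omega)=\Pr(V\mid\omega)$ and $\bar v=\mathbb E[v]$. Then
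$$d\le\varphi(\bar v,\alpha)\qquad\text{and}\qquad\Pr(J)\le\alpha(1-\bar v). \tag{3}$$

The following five cases are exhaustive.

| Case | $v$ | Bound on $w$ |
|---|---|---|
| $y=1$, $t=0$, $F$ holds | $0$ | $w\ge1$ |
| $y=1$, otherwise | $q$ | $w\ge1-q$ |
| $y=0$, $t=1$, $F$ holds | $0$ | $w\ge1$ |
| $y=0$, $t=1$, $F$ fails | $1-q$ | $w\ge q$ |
| $y=0$, $t=0$ | $1-q-\lambda_j(1-\alpha)$ | $w=q/\bar q$ |

In the first four cases $1-v\le w$. In the last case $q\ge\lambda_j\alpha$, and so
$$\alpha(1-v)=\alpha q+(1-\alpha)\lambda_j\alpha\le q=\bar qw.$$
Taking expectations gives
$$\alpha(1-\bar v)\le\max\{\alpha,\bar q\}\,(1-d). \tag{4}$$
The integrand in (2) is non-positive in the first case, at most $q/\bar q=v/\bar q$ in the second, and zero in the others. Hence
$$\bar qd\le\bar v. \tag{5}$$

If $d\le0$, the first inequality in (3) is immediate. If $\bar q\le\alpha$, then (4) gives $d\le\bar v\le\varphi(\bar v,\alpha)$. Otherwise, (4) and (5) give
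$$d\alpha(1-\bar v)\le d\bar q(1-d)\le\bar v(1-d),$$
which rearranges to $d\le\varphi(\bar v,\alpha)$.

For the second inequality, note that $J=F\cap\{t=0,\ a_j=1,\ a=1\}$. On $F\cap\{t=0\}$,
$$\Pr(J\mid\omega)=\alpha\Pr(a=1\mid\omega,a_j=1)=\alpha\,[q+\lambda_j(1-\alpha)].$$
The bracketed term equals $1-v$ when $y=0$, and it is at most $1=1-v$ when $y=1$. Outside $F\cap\{t=0\}$, $\Pr(J\mid\omega)=0$. This proves (3).

**Step 3:** Averaging over a cell.

Now condition on a cell of type $j$. The number $\alpha$ is the same in all its strata. If $\alpha\le\varepsilon$, then $\Pr(J)\le\varepsilon$. Otherwise $\Delta_j\ge c$, so (3) and Jensen's inequality imply $c\le\varphi(\Pr(V),\alpha)$. This is equivalent to $\alpha(1-\Pr(V))\le k\Pr(V)$. By (3), the left-hand side is at least $\Pr(J)$. Averaging over cells completes the proof. $\blacksquare$

**Proposition 2.** *Suppose the type space is ordered and has $n$ types. In every equilibrium,*
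$$\Pr(a\ne t)\le1-\max\left\{c^n,\ \frac{1-\max\{k,1/n\}\,\underline\gamma}{c^{-n}-k}\right\}. \tag{6}$$
*The right-hand side equals $e_n(\gamma,c)$ whenever $c\le n/(n+1)$ or $\underline\gamma\ge c^n$.*

**Proof.** Assume $\gamma\le\frac12$, and denote $r=\Pr(a=t)=\Pr(E_0)$. Let
$$\xi_j=k\Pr(V_j^1)-\Pr(E_j\setminus E_{j-1},\ t=1),$$
which is non-negative by Lemma 1. The events $V_j^0$, $V_j^1$ and $O_j$ partition $E_{j-1}$. Therefore, Lemma 1 gives
$$\Pr(E_j)\le\frac1c\Pr(E_{j-1})-k\Pr(O_j)-\xi_j.$$
Iterating, and using $1/c\ge1$ and $\Pr(E_n)=1$, we obtain
$$1\le rc^{-n}-k\Pr(a=t,\ y=0)-\sum_j\xi_j. \tag{7}$$
In particular, $r\ge c^n$.

Every $V_j^1$ contains the event $\{a=t=0,\ y=1\}$. Moreover, the events $(E_j\setminus E_{j-1})\cap\{t=1\}$ partition $\{t=1,\ a=0\}$. Hence
$$\sum_j\xi_j\ge\frac1n\sum_j\xi_j\ge k\Pr(a=t=0,\ y=1)-\frac1n\Pr(t=1,\ a=0).$$
Also,
$$\Pr(a=t,\ y=0)+\Pr(a=t=0,\ y=1)\ge r-\Pr(a=t=1).$$
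Substituting both inequalities in (7) yields
$$1\le r(c^{-n}-k)+k\Pr(a=t=1)+\frac1n\Pr(t=1,\ a=0)\le r(c^{-n}-k)+\max\{k,1/n\}\,\gamma.$$
This proves (6). Finally, $c\le n/(n+1)$ is equivalent to $k\ge1/n$. When $\underline\gamma\ge c^n$, both (6) and $e_n(\gamma,c)$ reduce to $1-c^n$. $\blacksquare$

Let $W_n(\gamma)$ be the supremum of the equilibrium welfare loss over all ordered type spaces with $n$ types, all $\lambda$ and $c$, and all $p$ with $p(t=1)=\gamma$. Spiegler's Proposition 1 states that $W_n(0)=0$. Denote
$$w_n=\max_{c}\,c(1-c^n)=\frac{n}{(n+1)^{1+1/n}}.$$

**Proposition 3.** *For every $n\ge1$ and $\gamma\in(0,1)$,*
$$W_n(\gamma)=\max_{c\in(0,1)}\ c\,e_n(\gamma,c).$$
*In particular:*

*(i) $W_1(\gamma)=\gamma(1-\gamma)$.*

*(ii) $W_2(\gamma)\ge\frac13$, and $W_2(\gamma)\to\frac13$ as $\gamma\to0$.*

*(iii) For $n\ge2$, $w_{n-1}\le W_n(\gamma)\le w_n$. The upper bound holds with equality when $\underline\gamma\ge1/(n+1)$.*

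**Proof.** The maximum exists because $c\,e_n(\gamma,c)$ is continuous and vanishes at both ends of $(0,1)$. Proposition 1 shows that $W_n(\gamma)$ is at least this maximum. Proposition 2 gives the reverse inequality for costs $c\le n/(n+1)$. It remains to handle $c>n/(n+1)$, that is, $k<1/n$.

Let $n=1$. Then $c\,e_1(\gamma,c)=(1-c)\min\{\underline\gamma,c\}$, whose maximum is $\gamma(1-\gamma)$. For $c>\frac12$, (6) bounds the loss by $c\min\{1-c,\underline\gamma\}\le\gamma(1-\gamma)$. This proves the formula for $n=1$, as well as (i).

Let $n\ge2$. Denote $\beta=1-\underline\gamma/n$ and $Q=(1+k)^n-k$. For $k\le1/n$, (6) bounds the loss by
$$\min\left\{c(1-c^n),\ \frac{1-\beta/Q}{1+k}\right\}.$$
At $c=n/(n+1)$ this equals $c\,e_n(\gamma,c)$. It therefore suffices to show that both terms decrease in $c$ beyond that point.

The first term does, because $c^n\ge(1-\frac1{n+1})^n\ge\frac1{n+1}$. The derivative of the second term with respect to $k$ has the sign of $\beta[(1+k)Q'+Q]-Q^2$. Since $(1+k)Q'=nQ-1+(n-1)k$, this expression is at least
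$$\beta[(n+1)Q-1]-Q^2,$$
which is concave in $Q$. If $n=2$, then $\beta\ge\frac34$ and $Q\in[1,\frac74]$, and the values at the endpoints are at least $\frac12$ and $\frac18$. If $n\ge3$, then $\beta\ge\frac56$ and $Q\in[1,3]$, and the values at the endpoints are at least $\frac32$ and $\frac16$. Thus the second term increases in $k$, and hence decreases in $c$. This proves the formula.

For (ii), note that $0\le c\,e_n(\gamma,c)-c\,e_n(0,c)\le\gamma$, and that
$$c\,e_2(0,c)=\frac{c(1-c)}{1-c(1-c)}$$
has maximum $\frac13$. For (iii), $c^{-n}-k\ge c^{1-n}$ implies $1-c^{n-1}\le e_n(\gamma,c)\le1-c^n$. The maximizer of $c(1-c^n)$ satisfies $c^n=1/(n+1)$, and at this cost $e_n(\gamma,c)=1-c^n$ when $\underline\gamma\ge1/(n+1)$. $\blacksquare$

Thus, $n$ ordered types facing an arbitrarily rare shock can do as badly as $n-1$ ordered types facing any distribution of preferences. Since $w_n=1-(1+o(1))(\ln n)/n$, ordering alone gives no guarantee better than the trivial bound of $1$, for any $\gamma\in(0,1)$.

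## 4 Analysis: Rare Preference Shocks

I now fix the type space $N$ and ask when the zero-loss result survives rare shocks. Let $W(N,\gamma)$ be the supremum of the equilibrium loss over $\lambda$, $c$ and all $p$ with $p(t=1)=\gamma$. I assume that each $x$ variable can take at least two values.

**Definition 3.** The type space is *strongly ordered* if for all $i,j\in N$, either $C_i\subseteq D_j$ or $C_j\subseteq C_i$.

Equivalently, $P$ is complete and $iP^*j$ implies $C_i\supseteq C_j$. A strictly higher type must therefore *observe* everything that the lower type observes. A strongly ordered space is ordered. Indeed, if $iP^*j$ and $jP^*l$, then $C_i\supseteq C_j\supseteq C_l$ and $C_j\not\subseteq D_l$, so $iP^*l$. For simple types the two notions coincide.

**Proposition 4.** *Let $\gamma\in(0,1)$.*

*(i) If $N$ is strongly ordered, then $\Pr(a\ne t)\le\gamma(1+1/c)^n$ in every equilibrium, and $W(N,\gamma)\le2\gamma^{1/n}$.*

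*(ii) Otherwise, $W(N,\gamma)\ge(1-\gamma)/4$.*

*Hence $W(N,\gamma)\to0$ as $\gamma\to0$ if and only if $N$ is strongly ordered.*

**Proof.** (i) Let $H_j=\{i:C_i\not\subseteq D_j\}$. If $i\in H_j$, then $C_i\supsetneq C_j$. Enumerate the types by weakly decreasing $|C_j|$, so that $H_j\subseteq\{1,\dots,j-1\}$. Fix an $\varepsilon$-equilibrium and define
$$z_j=\sum_{i:\,C_i\subseteq C_j}\lambda_i\sigma_i^0,\qquad b_j=\sum_{i\notin H_j}\lambda_i\sigma_i^0.$$
Then $z_j$ is constant on $j$'s cells, $b_j$ is constant on his strata, and $z_j\le b_j$.

Condition on a stratum of $j$. Let $q$ be the probability of $a=1$ given $(t,y,(a_i)_{i\in H_j})$, and let $\bar q$ be its mean. By monotonicity $q\ge b_j$, with equality on
$$F=\{t=0,\ a_i=0\text{ for all }i\in H_j\}.$$
Formula (2) applies, and its integrand is non-positive on $F$. Hence $\bar qd_j\le\mathbb E[q\mathbf 1_{F^c}]$. Moreover,
$$q\mathbf 1_{F^c}\le t+(1-t)\sum_{i\in H_j}(\lambda_i+b_j)a_i.$$
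Take expectations and multiply by $z_j/\bar q$. Since $z_j\le b_j\le\bar q$, we obtain
$$z_jd_j\le\mathbb E\Big[t+\sum_{i\in H_j}(\lambda_i+z_j)\sigma_i^0\ \Big|\ x_{D_j}\Big]. \tag{8}$$

Now remove the conditioning. Let $\chi_j=\mathbf 1[\sigma_j^0>\varepsilon]$ and $m_j=\mathbb E[\chi_jz_j]$. For $i\in H_j$ we have $z_i\ge z_j+\lambda_i\sigma_i^0$ and $\lambda_i+z_j\le1$. Therefore, $(\lambda_i+z_j)\sigma_i^0\le\chi_iz_i+\varepsilon$. Since $\Delta_j\ge c$ wherever $\chi_j=1$, (8) implies
$$c\,m_j\le\mathbb E[\chi_jz_jd_j]\le\gamma+n\varepsilon+\sum_{i<j}m_i.$$
By induction,
$$\gamma+n\varepsilon+\sum_{j\le n}m_j\le(\gamma+n\varepsilon)(1+1/c)^n.$$
The error probability is at most $\gamma+\sum_j\lambda_j\mathbb E[\sigma_j^0]\le\gamma+\varepsilon+\sum_jm_j$. Letting $\varepsilon\to0$ gives the first claim.

The loss is consequently at most $\min\{c,\ 2^n\gamma c^{1-n}\}$. If $c\le2\gamma^{1/n}$, the first term is at most $2\gamma^{1/n}$. Otherwise, the second term is.

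(ii) Relabel types and variables so that $1\in C_1\setminus D_2$ and $2\in C_2\setminus C_1$. Make all other variables constant, and give all other types zero weight. Use the distribution and strategies of Example 1.1.

If $2\in D_1$, the example applies as it stands. Trembles are immaterial, because $y$ is constant in every stratum in which some action is never played. If $2\notin D_1$, only type 1's estimate at $x_1=1$ changes. In that cell, $a=0$ occurs only in the first row, while $p(y=1\mid a=1,x_1=1)\to1$ as $\eta\to0$. His estimate thus tends to $1$, and the profile remains an equilibrium. In both cases the loss can be made arbitrarily close to $(1-\gamma)/4$. $\blacksquare$

*Comment: The role of population shares.* The discontinuity at $\gamma=0$ requires some types to become rare along with the shock. For any ordered space, the derivation of (8) remains valid with $\{1,\dots,j-1\}$ in place of $H_j$ and $\lambda_j\sigma_j^0$ in place of $z_j$. In equilibrium, it yields
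$$c\lambda_j\mathbb E[\sigma_j^0]\le\gamma+\sum_{i<j}\mathbb E[\sigma_i^0].$$
For fixed $c$ and a fixed full-support $\lambda$, the error probability is therefore $O(\gamma)$. What fails is uniformity in $\lambda$, which the zero-loss result has. In Example 1.1, type 2 on his own would lose at most $\gamma(1-\gamma)$, by Proposition 3(i). Adding an arbitrarily small group with more data can raise the loss to almost $(1-\gamma)/4$.

## 5 Analysis: Outcomes Driven by Preferences

The preceding constructions let $y$ depend on $x$. I now impose the restriction $y\perp x\mid t$, under which Spiegler's Proposition 3 bounds the loss of ordered simple types by $\gamma(1-\gamma)$. Denote $\delta_t=p(y=1\mid t)$, and adopt his normalization $\delta_1\ge\delta_0$. The opposite case follows from the mirror transformation. Define $U_n(\gamma)$ like $W_n(\gamma)$, but with $p$ restricted to this domain.

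**Proposition 5.** *For every $n\ge1$ and $\gamma\in(0,1)$,*
$$U_n(\gamma)\le\gamma\min\{n,\ \ln(1/\gamma)\}.$$
*Both terms are asymptotically tight:*
$$\lim_{\gamma\to0}\frac{U_n(\gamma)}{\gamma}=n\quad\text{for every }n,\qquad\qquad\lim_{\gamma\to0}\frac{\sup_nU_n(\gamma)}{\gamma\ln(1/\gamma)}=1.$$

**Proof.** For the upper bounds, fix an equilibrium and a sequence of $\varepsilon$-equilibria converging to it. Discard types with zero weight, which preserves (1). Since $y\perp(a,x)\mid t$,
$$d_j=(\delta_1-\delta_0)\,[p(t=1\mid a=1,x_{D_j})-p(t=1\mid a=0,x_{D_j})]. \tag{9}$$

**Step 1:** Every type plays $a=1$ when $t=1$.

The argument adapts Spiegler's induction. The contrast (9) is zero if $t$ is constant on the stratum. Otherwise, it is non-negative whenever
$$p(a=1\mid t=1,x_{D_j})\ge p(a=1\mid t=0,x_{D_j}). \tag{10}$$
For $j=1$, (1) and monotonicity imply (10) in every $\varepsilon$-equilibrium. Hence $\sigma_1^1=1$ in the limit.

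Suppose the claim holds for all $i<j$, but $\sigma_j^1<1$ in some cell. Then $\Delta_j\le-c$ in that cell far along the sequence. Take any stratum of the cell in which $t$ is not constant. Types $1$ and $j$ ensure that both actions have positive limit probability there, so the contrast converges to its value under the limit profile. That profile satisfies (10), because types $i<j$ always play $1$ at $t=1$, while the strategies of types $i\ge j$ are monotone and constant on the stratum. Thus $\Delta_j$ has a non-negative limit, a contradiction.

**Step 2:** The loss is at most $n\gamma$.

Let $b_j=\sum_{i\ge j}\lambda_i\sigma_i^0$, $b_{n+1}=0$ and $g_j=p(t=1\mid x_{D_j})$. By (1), both $b_j$ and $b_{j+1}$ are functions of $x_{D_j}$. By Step 1, the equilibrium error probability is $e=\mathbb E[(1-t)b_1]$.

In every $\varepsilon$-equilibrium, (9) gives $d_j\le p(t=1\mid a=1,x_{D_j})\le\varphi(g_j,b_j)$. Passing to the limit, $c\le\mathbb E[\varphi(g_j,b_j)\mid x_{C_j}]$ in every cell where $\sigma_j^0>0$. Multiply by $\lambda_j\sigma_j^0=b_j-b_{j+1}$, take expectations and sum over $j$:
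$$c\,\mathbb E[b_1]\le\sum_j\mathbb E\big[(b_j-b_{j+1})\,\varphi(g_j,b_j)\big]. \tag{11}$$
Terms with $b_j=0$ are taken to be zero. Since $z\varphi(g,z)\le g$, each summand is at most $\mathbb E[g_j]=\gamma$. Hence $ce\le n\gamma$.

**Step 3:** The loss is at most $\gamma\ln(1/\gamma)$.

For $z\in(0,1]$, the function $g\mapsto\varphi(g,z)-g$ is concave and non-negative on $[0,1]$. Let $\ell_z$ be its tangent line at $g=\gamma$. Then $\ell_z\ge0$ on $[0,1]$, and $\varphi(g_j,b_j)-g_j\le\ell_z(g_j)$ for every $z\le b_j$. Therefore,
$$
\begin{aligned}
\sum_j\mathbb E\big[(b_j-b_{j+1})(\varphi(g_j,b_j)-g_j)\big]
&\le\sum_j\mathbb E\int_{b_{j+1}}^{b_j}\ell_z(g_j)\,dz\\
&=\sum_j\mathbb E\int_{b_{j+1}}^{b_j}\ell_z(t)\,dz\\
&\le\int_0^1\ell_z(\gamma)\,dz=h-\gamma,
\end{aligned}
$$
where
$$h=\int_0^1\varphi(\gamma,z)\,dz=\frac{\gamma\ln(1/\gamma)}{1-\gamma}.$$
The equality in the second line holds because $\ell_z$ is affine and the limits of integration are functions of $x_{D_j}$.

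Denote $e'=\mathbb E[tb_1]=\sum_j\mathbb E[(b_j-b_{j+1})g_j]$, and note that $e'\le\gamma$. Inequality (11) now gives $c(e+e')\le e'+h-\gamma$, so $ce\le h-c\gamma$. We also have $ce\le c(1-\gamma)$. Adding these two inequalities with weights $1-\gamma$ and $\gamma$ yields
$$ce\le(1-\gamma)h=\gamma\ln(1/\gamma).$$

**Step 4:** Tightness.

Use the ladder, with $y=t$. Fix $\theta>1$ and $L>0$, and suppose that
$$\frac{L\gamma\,\theta^n}{\theta-1}\le1-\gamma. \tag{12}$$
There is one state $A$ with $t=1$, which has probability $\gamma$. The states $Z_0,\dots,Z_n$ have $t=0$. For $j\ge1$, $Z_j$ has probability $L\gamma\theta^{j-1}$, and $Z_0$ takes the remaining probability. Choose $\lambda$ so that $\sum_{i\ge j}\lambda_i=\theta^{1-j}$.

Type $j$'s active cell consists of the stratum $\{A,Z_j\}$ and the singleton strata $\{Z_1\},\dots,\{Z_{j-1}\}$. Every other state forms a cell by itself. He plays $a=1$ in his active cell and $a=t$ elsewhere, with standard trembles.

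In $Z_j$, $j\ge1$, the action $a=1$ has probability $\theta^{1-j}$. Each such state thus contributes $L\gamma$ to the error probability. The contrast in $\{A,Z_j\}$ is $1/(1+L)$, where for $j=1$ the trembles ensure that $p(y=1\mid a=0)=0$. This stratum's share of the active cell is at least
$$\frac{\theta^{j-1}}{1+\theta+\dots+\theta^{j-1}}>1-\frac1\theta.$$
All other contrasts are zero. Hence the profile is an equilibrium for $c=(1-1/\theta)/(1+L)$, and its loss is
$$n\gamma\left(1-\frac1\theta\right)\frac{L}{1+L}.$$

For fixed $n$, $\theta$ and $L$, (12) holds for all small $\gamma$. Taking $\theta$ and $L$ large proves the first limit. For the second limit, fix $\theta$ and $L$, and let $n$ be the largest integer that satisfies (12). Then $n\sim\ln(1/\gamma)/\ln\theta$ as $\gamma\to0$. The ratio of the loss to $\gamma\ln(1/\gamma)$ tends to
$$\frac{1-1/\theta}{\ln\theta}\cdot\frac L{1+L},$$
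which approaches $1$ as $\theta\downarrow1$ and $L\to\infty$. $\blacksquare$

Thus, the bound $\gamma(1-\gamma)$ already fails with two ordered types, and it fails by an unbounded factor when their number is unrestricted. The reason is that every type can compare the same favorable state $A$ with a different group of DMs. Nevertheless, ordering still offers protection on this domain: the loss vanishes with $\gamma$ uniformly in $n$ and $\lambda$, and it never exceeds $\exp(-1)\approx0.37$.

## 6 Relation to Other Work

The model, the relation $P$ and the question about non-simple types are due to Spiegler (2023). I also borrow the trembles of his Example 4.1, whose expression for the perceived effect is the function $\varphi$, and the induction in Step 1 of Proposition 5. I know of no earlier worst-case analysis of non-simple types with heterogeneous preferences. His other two open questions concern simple types, and I do not address them. Ambuehl, Bhui and Thysen (2026) survey the broader literature on subjective causal models.

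The growth of the events $E_j$ resembles the iteration of belief operators in Monderer and Samet (1989). The event on which an agent assigns probability at least $c$ to $E$ has probability at most $\Pr(E)/c$. Kajii and Morris (1997) use estimates of this kind to study robustness to rare payoff perturbations. In the present model, types respond to endogenous contrasts rather than posterior probabilities. Lemma 1 connects the two, and the excluded events $O_j$ deliver the exact value for small $\gamma$.

The mechanism in Example 1.1 is related to bias amplification, in which controlling for a variable that predicts treatment magnifies the bias due to a hidden confounder (Pearl (2010)). Here the variable predicts treatment because of another type's equilibrium behavior. Clyde's work on proxy variables studies a different perturbation, namely mismeasured variables, in a related setting with feedback from choices to data.

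## 7 Conclusion

With identical preferences, it makes no difference to the zero-loss result whether higher types observe the variables that lower types use or merely have data about them. With preference shocks, this distinction determines whether the worst-case loss is small. The loss vanishes with the shock, uniformly over population shares and data-generating processes, exactly when the type space is strongly ordered. Under the weaker ordering, a long ladder of types can generate almost the maximal loss from an arbitrarily rare shock.

Two questions remain open. First, Proposition 3 determines the worst-case loss when $c$ is free, but for a fixed $c>n/(n+1)$ with $0<\underline\gamma<c^n$, the error probabilities in Propositions 1 and 2 do not coincide. Second, Proposition 5 is tight only as $\gamma\to0$, and I have not determined $U_n(\gamma)$ for fixed $\gamma$ and $n\ge2$.

## References

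Ambuehl, S., R. Bhui and H. Thysen (2026), Mental Models of Causal Structure in Economics and Psychology, arXiv:2603.29070.

Clyde, A., Proxy Variables and Feedback Effects in Decision Making, working paper.

Kajii, A. and S. Morris (1997), The Robustness of Equilibria to Incomplete Information, *Econometrica* 65, 1283–1309.

Monderer, D. and D. Samet (1989), Approximating Common Knowledge with Common Beliefs, *Games and Economic Behavior* 1, 170–190.

Pearl, J. (2010), On a Class of Bias-Amplifying Variables that Endanger Effect Estimates, *Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence*.

Spiegler, R. (2023), Behavioral Causal Inference, arXiv:2305.18916.

Spiegler, R. (2025), Behavioural Causal Inference, *Review of Economic Studies*, doi:10.1093/restud/rdaf050.
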